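# SHARP SURE SCREENING EXPONENTS FOR CONDITIONAL DISTANCE CORRELATION WHEN INACTIVE PREDICTORS MAY BE IRREGULAR

Claude

*Autonomous unpublished manuscript*

**Abstract:** Conditional distance correlation screening (CDC-SIS) ranks $p$ predictors after adjusting for confounders. For signals of size $n^{-\kappa}$, its existing uniform bound covers $\log p=o(n^{(1-2\kappa)/3})$ and places tail and smoothness conditions on every predictor. We study the same procedure with a suitable bandwidth. Under smoothness, nondegeneracy and exponential tails, and for $\kappa$ in an explicit range, it ranks all active predictors first whenever $\log p=O(n^\xi)$ with $\xi<1-\kappa$. No screening rule can improve this exponent. If the conditional law of the response is smooth in the confounders, the inactive predictors may have arbitrary distributions of bounded dimension. If the response has only $\tau>1$ moments, with a light-tailed conditional first moment, the sharp exponent for CDC-SIS becomes $1-\kappa\tau/(\tau-1)$. When the confounders, the response and finitely many active predictors have a fixed law, first moments and a conditionally nondegenerate response suffice for $\log p=o(n)$, with no smoothness condition.

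*Key words and phrases:* Confounding; Distance Variance; Feature Screening; Heavy Tails; Self-Normalization; Ultrahigh Dimension.

## 1. Introduction

A genomic study may compare tens of thousands of measurements with one response while adjusting for age or ancestry. Most of the measurements are irrelevant, and little is known about their distributions. Some have heavy tails, some are constant within a subpopulation, and some change abruptly with the confounders. A guarantee that requires all of them to behave well is hard to apply.

Sure screening originates with Fan and Lv (2008). Li, Zhong and Zhu (2012) based it on squared distance correlation. For signals of size $n^{-\kappa}$, they allowed $\log p=o(n^{(1-2\kappa)/3})$ with sub-Gaussian data and $\log p=o(n^{1-2\kappa})$ with bounded data. Liu et al. (2022) accommodated heavy tails through projection correlation. Procedures that condition on covariates include those of Liu, Li and Wu (2014), Zhou et al. (2018), Lu and Lin (2020) and Tong et al. (2023). With bandwidth $n^{-\theta}$, for instance, the exponent obtained by Zhou et al. is $1/2-2\kappa-2\theta$. Tong et al. obtain robustness to heavy tails by changing the dependence measure.

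The closest work is Wen, Pan, Huang and Wang (2018), who built CDC-SIS on the conditional distance correlation of Wang et al. (2015). Their Theorem 1 assumes a sub-Gaussian condition (C2) and a Lipschitz condition (C3) for all predictors. It bounds the probability of a uniform error $cn^{-\kappa}$ by
$$p\{\exp(-c_1n^{1-2(\gamma+\kappa)})+n^4\exp(-c_2n^\gamma)\}+o(1),$$
and deduces sure screening under a signal condition (C4). The best choice of $\gamma$ gives the exponent $(1-2\kappa)/3$.

In this paper we keep their statistic and strengthen the screening guarantee in three ways.

1. Under (C2)–(C4), supplemented by nondegeneracy and mild conditions on the kernel, the dimensions and the confounders, the exponent rises to the optimal value $1-\kappa$. This holds for $\kappa<1/(1+q)$, where $q$ is the number of confounders, with bandwidth $n^{-1/(1+q)}$. No bandwidth $n^{-\theta}$ works when $\kappa>1/(1+q)$.
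2. All distributional conditions on the inactive predictors can be replaced by one smoothness condition on the law of the response given the confounders. In that setting we also find the exact cost to the exponent of polynomial tails in the response.
3. For a fixed model with finite first moments and a conditionally nondegenerate response, smoothness can be dropped altogether. Any $\exp\{o(n)\}$ inactive predictors are then allowed.

Restricting only one of two conditional laws is an idea from model-X testing (Candès et al., 2018). Shah and Peters (2020) showed that uniform guarantees need some restriction. Consistency without smoothness is known for other conditional coefficients of a fixed set of variables (Azadkia and Chatterjee, 2021). Our proofs use the Hilbert space form of distance covariance (Lyons, 2013), the approximation and covering arguments of Stone (1977) and Devroye and Wagner (1980), and an inequality of Talagrand (1995). The additional ingredient is that the denominator of the sample distance correlation neutralizes any predictor. This rests on Lemma 3, a weak converse to the bound of the distance standard deviation by Gini's mean difference (Edelmann, Richards and Vogel, 2020).

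Section 2 describes the procedure and Section 3 states the results. Section 4 proves their sharpness through examples. Section 5 discusses limitations, and the Appendix contains the remaining proofs.

## 2. Independence Screening using Kernel-Weighted Distance Correlation

We observe $n$ independent copies of $(X_1,\dots,X_p,Y,Z)$, where $X_r\in\mathbb R^{p_r}$, $Y\in\mathbb R^{q_y}$ and $Z\in\mathbb R^q$. The law may depend on $n$. The inactive set $\mathcal I$ consists of those $r$ for which $X_r$ and $Y$ are independent given $Z$. Its complement is the active set $\mathcal A$.

Each Euclidean space has a continuous embedding $\varphi$ into a separable Hilbert space with $\varphi(0)=0$ and $\|\varphi(x)-\varphi(y)\|^2=|x-y|$. Suppressing $r$, write
$$H(z)=\mathrm{Cov}\{\varphi(X_r),\varphi(Y)\mid Z=z\},$$
and let $S(z)$ and $T(z)$ be the conditional covariance operators of $\varphi(X_r)$ and $\varphi(Y)$. Operators always carry the Hilbert–Schmidt norm.

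Under finite first moments, $4\|H(z)\|^2$ is the squared distance covariance of the conditional law, and it vanishes exactly when that law is a product (Lyons, 2013). The utility of Wen et al. is
$$\rho_r^*=E\rho_r(Z),\qquad \rho_r(z)=\frac{\|H(z)\|^2}{\|S(z)\|\,\|T(z)\|}\in[0,1],$$
with $0/0=0$. For $r\in\mathcal I$ we put $\rho_r^*=0$, whether or not $X_r$ has moments.

Given a kernel $K$ and a bandwidth $h$, let
$$w_{ki}=\frac{K\{(Z_i-Z_k)/h\}}{\sum_jK\{(Z_j-Z_k)/h\}}.$$
The $k$th *window* is the distribution with mass $w_{ki}$ at $(X_{ir},Y_i)$. Let $\hat H_k,\hat S_k,\hat T_k$ be the three operators computed under it. The plug-in statistic of Wen et al. is
$$\hat\rho_r^*=\frac1n\sum_{k=1}^n\hat\rho_r(Z_k),\qquad \hat\rho_r(Z_k)=\frac{\|\hat H_k\|^2}{\|\hat S_k\|\,\|\hat T_k\|}.$$
CDC-SIS retains the set $\hat{\mathcal M}_{d_n}$ of the $d_n$ predictors with the largest values of $\hat\rho_r^*$.

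## 3. Theoretical Properties

For four observations, let $d^X_{ij}=|X_{ir}-X_{jr}|$ and $d^Y_{ij}=|Y_i-Y_j|$. Let $\Gamma_r(z_1,\dots,z_4)$ be the conditional mean of
$$(d^X_{12}+d^X_{34}-d^X_{13}-d^X_{24})(d^Y_{12}+d^Y_{34}-d^Y_{13}-d^Y_{24})$$
given $Z_i=z_i$. Condition (C3) says that $\Gamma_r$ is Lipschitz.

Fix $B\ge1$, $0<\beta\le2$ and $\tau>1$. Call a vector $V$ *nondegenerate* if $\mathrm{pr}(|V-V'|\ge1/B\mid Z)\ge1/B$ almost surely, where $V'$ is an independent copy of $V$ given $Z$. Call $X_r$ *regular* if it is nondegenerate, $E\exp(|X_r|/B)\le B$, and
$$\Gamma_r(z,z,z',z')-2\Gamma_r(z,z_0,z_0,z')+\Gamma_r(z_0,z_0,z_0,z_0)\le B(|z-z_0|^\beta+|z'-z_0|^\beta).\tag{3.1}$$
Here and below, values of $Z$ range over a set of probability one. We use the following conditions.

**(A1):** For some $B_0\ge1$, $\ B_0^{-1}1(|u|\le B_0^{-1})\le K(u)\le B_0\exp(-|u|/B_0)$.

**(A2):** The dimensions $p_r$ and $q_y$ are at most $B$, the response is nondegenerate, and
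$$E|Y|^\tau\le B,\qquad E\exp\{E(|Y|\mid Z)/B\}\le B,\qquad E\exp(|Z|/B)\le B.$$

**(A3):** Every active predictor is regular, and at least one of the following holds:

- (a) every inactive predictor is regular;
- (b) $\|\nu(z)-\nu(z')\|^2\le B|z-z'|^\beta$, where $\nu(z)=E\{\varphi(Y)\mid Z=z\}$.

**(A4):** $\min_{r\in\mathcal A}\rho_r^*\ge n^{-\kappa}/B$.

Condition (A1) admits the Gaussian kernel and the usual nonnegative kernels of compact support. Condition (C2) implies all our moment conditions on $X_r$ and $Y$, for any $\tau$ and a suitable $B$. Condition (C3) implies (3.1) with $\beta=1$, and bounded second derivatives of $\Gamma_r$ give $\beta=2$. The kernel bounds, the bounded dimensions, the tail of $Z$ and nondegeneracy are additions to the printed conditions of Wen et al. No density is required for $Z$.

The left side of (A3b) is half the energy distance between two conditional laws of $Y$. Let $\epsilon$ be independent of $Z$. Then (A3b) holds with $\beta=1$ if $Y=g(Z,\epsilon)$ with $g$ uniformly Lipschitz in $Z$. It holds with $\beta=2$ if $Y=g(Z)+\epsilon$ is scalar, $g$ is Lipschitz and $\epsilon$ has a square-integrable density. Under (A3b), the inactive predictors need no moments, smoothness or nondegeneracy.

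**Theorem 1.** *Assume (A1)–(A3) and $h=n^{-\theta}$. Let $\kappa\ge0$ and $\xi>0$ satisfy*
$$\kappa<\beta\theta,\qquad \kappa<1-q\theta,\qquad \xi<1-\frac{\kappa\tau}{\tau-1}.\tag{3.2}$$
*There are positive constants $C,\eta,n_0$, depending only on $B_0,B,q,\beta,\tau,\theta,\kappa,\xi$, such that for $n\ge n_0$, with probability at least $1-Cp\exp(-n^\xi)-Cn^{-\eta}$,*
$$\frac{\rho_r^*}{C\log^2n}-n^{-\kappa-\eta}\le\hat\rho_r^*\le C\rho_r^*\log^2n+n^{-\kappa-\eta}\qquad\text{for all }r\le p.\tag{3.3}$$
*If (A4) also holds, then on this event every active predictor outranks every inactive one. In particular, $\mathcal A\subseteq\hat{\mathcal M}_{d_n}$ for all $d_n\ge|\mathcal A|$.*

The choice $\theta=1/(\beta+q)$ covers every $\kappa<\beta/(\beta+q)$. For one confounder this gives $\kappa<1/2$ when $\beta=1$, and $\kappa<2/3$ when $\beta=2$. Under (C2) we may take $\tau$ arbitrarily large, so every $\xi<1-\kappa$ is allowed. With one confounder and $\kappa=1/4$, the range of $\log p$ grows from $o(n^{1/6})$ to any power of $n$ below $3/4$.

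None of the inequalities in (3.2) can be reversed.

**Theorem 2.** *Assume (A1). Let $h=n^{-\theta}$, $p=\lceil\exp(n^\xi)\rceil$ and $1\le d_n\le n$, where $\theta,\xi>0$, and let $0<\kappa<1$.*

*(i) Suppose that $\kappa>\beta\theta$, or $\kappa>1-q\theta$, or $\xi>1-\kappa\tau/(\tau-1)$. Then there are laws with one active predictor, satisfying (A2), (A3b) and (A4) with a fixed $B$, for which $\mathrm{pr}(\mathcal A\subseteq\hat{\mathcal M}_{d_n})\to0$. The active predictor is regular.*

*(ii) If $\xi>1-\kappa$, the same conclusion holds for every rule that retains at most $n$ predictors, even with binary data and all predictors regular.*

For $\beta=1$, the examples for the first two cases of (i) also satisfy (C2)–(C4) as printed. Thus the bandwidth $n^{-\kappa/(2q)}$ permitted by Wen et al. is too large under those conditions alone. Our restriction on $\kappa$, which is stronger than theirs when $q\ge2$, is also unavoidable for bandwidths $n^{-\theta}$, apart from its endpoint.

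For a fixed model, smoothness is unnecessary.

**Theorem 3.** *Assume (A1), $h\to0$ and $nh^q\to\infty$. Suppose that $\mathcal A$ is finite and that the law of $(Y,Z,X_r:r\in\mathcal A)$ does not depend on $n$. Suppose that $Y$ and the active predictors have finite first moments, and that the law of $Y$ given $Z$ is almost surely not a point mass. The inactive predictors may have any laws and dimensions, varying with $n$. If $\log p=o(n)$, then in probability*
$$\max_{r\in\mathcal I}\hat\rho_r^*\to0,\qquad \max_{r\in\mathcal A}(\rho_r^*-\hat\rho_r^*)_+\to0.$$
*Hence $\mathrm{pr}(\mathcal A\subseteq\hat{\mathcal M}_{d_n})\to1$ for $d_n\ge|\mathcal A|$. If instead $\log p\ge cn$ for some $c>0$, no rule retaining at most $n$ predictors has this screening property for all such models and all labelings of the predictors.*

The condition on $Y$ cannot simply be omitted. If $X_r=Y=Z$ is uniform on $[0,1]$ and $K$ is Gaussian, then $X_r$ is inactive but $\hat\rho_r^*=1$.

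## 4. Analytical Studies

### 4.1 General Setting

The examples below prove Theorem 2 and the last assertion of Theorem 3. Put $\delta=n^{-\kappa}$ and take $n$ large. For two-valued variables, squared distance correlation equals squared Pearson correlation.

To check (3.1), let $\mu(z)=E\{\varphi(X_r)\mid Z=z\}$ and
$$G(z,z')=\tfrac12\big[H(z)+H(z')+\{\mu(z)-\mu(z')\}\otimes\{\nu(z)-\nu(z')\}\big].$$
With $a_i=\varphi(X_{ir})$, we have $d^X_{12}+d^X_{34}-d^X_{13}-d^X_{24}=-2\langle a_1-a_4,a_2-a_3\rangle$, and likewise for $Y$. Hence $\Gamma_r=16\langle G(z_1,z_4),G(z_2,z_3)\rangle$, and the left side of (3.1) equals
$$16\,\|G(z,z')-H(z_0)\|^2.\tag{4.1}$$

### 4.2 Examples

**EXAMPLE 1** (Large bandwidth: $\kappa>\beta\theta$). Let $Z$ be uniform on two points at distance $h/B_0$, labeled $s=\pm1$. For $x,y\in\{-1,1\}$, set
$$\mathrm{pr}(X_1=x,Y=y\mid s)=\tfrac14(1+h^{\beta/2}sy+\delta^{1/2}xy).$$
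Let $X_2=\dots=X_p$ be a sign with conditional mean $s/2$, conditionally independent of $(X_1,Y)$. Then $\rho_1^*\ge\delta$. The function $G$ is constant for $r=1$. For $r\ge2$ it vanishes when $z=z'$ and has squared norm $O(h^\beta)$ otherwise. So both alternatives of (A3) hold, and $\Gamma_r$ is uniformly Lipschitz when $\beta=1$.

By (A1), with probability tending to one, each window gives the two atoms shares $\pi$ and $1-\pi$ bounded away from zero. Splitting the weighted covariance into its parts within and between atoms gives $2\pi(1-\pi)h^{\beta/2}+O_P(n^{-1/2})$ for $(X_2,Y)$, and $\delta^{1/2}+O_P(n^{-1/2})$ for $(X_1,Y)$. Since $h^\beta\gg\delta\gg1/n$, the active predictor is ranked last with probability tending to one.

**EXAMPLE 2** (Small bandwidth: $\kappa>1-q\theta$). Choose $\omega$ with $\max(0,1-q\theta)<\omega<\kappa$, and let $J=\lceil n^{1-\omega}\rceil$. Let $Z$ be uniform on $J$ points of $[0,1]^q$ with spacing of order $J^{-1/q}$. Let $(X_1,Y)$ be fair signs with correlation $\delta^{1/2}$, independent of $Z$. Let $X_2=\dots=X_p$ be uniform on $\{0,1,2\}$ and independent of $(X_1,Y,Z)$. No conditional law depends on $Z$, so all smoothness conditions hold.

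The spacing exceeds $h$ by a power of $n$. The weight that a window gives to other atoms is therefore smaller than every power of $n$. With probability tending to one, every atom has between $n^\omega/4$ and $2n^\omega$ observations. By Hoeffding's inequality, the covariance operators within atoms are uniformly consistent.

Let $N_j$ and $\hat H_{(j)}$ be the count and sample cross-covariance at atom $j$. Then
$$\hat\rho_r^*=\{1+o_P(1)\}\frac{\sum_jN_j\|\hat H_{(j)}\|^2}{n\|S\|\|T\|}+o_P(n^{-1}).$$
Given such counts, the summands are independent and have bounded variances. Their means are $\mathrm{tr}\,S\cdot\mathrm{tr}\,T+o(1)$, because $N_j\delta\to0$ and $\|\varphi(Y)-E\varphi(Y)\|$ is constant. As $T$ has rank one, $(n/J)\hat\rho_r^*\to\mathrm{tr}\,S/\|S\|$ in probability. The limit equals one for $r=1$. It exceeds one for $r\ge2$, where $S$ has rank two. The active predictor is again ranked last.

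**EXAMPLE 3** (Heavy tails: $\xi>1-\kappa\tau/(\tau-1)$). Let $Z$ be constant, and put $\pi=n^{-\omega}$ with
$$\max(0,1-\xi)<\omega<\min\{1,\kappa\tau/(\tau-1)\}.$$
Let $(X_1,Y_0)$ be fair signs with correlation $\delta^{1/2}$. Independently of them, let $I,X_2,\dots,X_p$ be independent Bernoulli$(\pi)$ variables. Set $Y=(1-I)Y_0+I\pi^{-1/\tau}$.

Then $E|Y|^\tau\le2$, the predictor $X_1$ is regular, and $\rho_1^*$ is of order $\delta$. For $r=1$, the sample cross-covariance has error $O_P(n^{-1/2})$. The sample denominators stay away from zero in probability by Lemma 3(ii) of the Appendix. Hence $\hat\rho_1^*=O_P(\delta)$.

With probability tending to one, $\hat\pi=n^{-1}\sum_iI_i$ lies in $[\pi/2,2\pi]$. Given such $I_i$, each inactive column equals $(I_1,\dots,I_n)$ independently, with probability at least $\exp(-4n\pi\log n)$. Since $n\pi\log n=o(n^\xi)$, at least $n$ columns do so with probability tending to one. Their common score is at least
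$$\frac{\hat\pi(1-\hat\pi)(\pi^{-1/(2\tau)}-1)^2}{n^{-1}\sum_i|Y_i|}\ge c\,\pi^{1-1/\tau}\gg\delta.$$
This completes the proof of Theorem 2(i).

**EXAMPLE 4** (All rules). Let $Z$ be constant. Under $P_0$, all other variables are independent fair signs. Under $P_r$, the only change is that $X_r$ and $Y$ have correlation $\delta^{1/2}$. The Kullback–Leibler divergence of $P_r^n$ from $P_0^n$ is at most $n\delta$.

If a rule $\hat{\mathcal M}$ retains at most $n$ predictors, then $p^{-1}\sum_rP_0^n(r\in\hat{\mathcal M})\le n/p$. Data processing and convexity give Fano's bound
$$\frac1p\sum_rP_r^n(r\in\hat{\mathcal M})\le\frac{n\delta+\log2}{\log(p/n)}.$$
This tends to zero when $\xi>1-\kappa$, proving Theorem 2(ii). If $\log p\ge cn$, the fixed choice $\delta=\min(c,1)/4$ makes the bound at most $1/4+o(1)$. This proves the last assertion of Theorem 3.

## 5. Discussion

Under (A1)–(A4), the inequalities (3.2) determine where CDC-SIS succeeds, apart from boundary cases. Under (A3b), the distributional conditions concern only the confounders, the response and the active predictors.

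Several limitations remain. For active predictors, (3.3) is a multiplicative comparison. It suffices for screening, but it is not the additive approximation in the first display of the theorem of Wen et al. The exponent $1-\kappa$ is optimal among all rules, whereas the bandwidth restrictions and the cost of heavy tails are proved necessary only for CDC-SIS. Bandwidths chosen by optimizing the sample correlation are not covered.

## Appendix: Technical Proofs

Write $a_i=\varphi(X_{ir})$ and $b_i=\varphi(Y_i)$, so that $\|a_i\|^2=|X_{ir}|$ and $\|b_i\|^2=|Y_i|$. For an $n$-tuple $\zeta$ of Hilbert space elements, put
$$(W\zeta)_k=\sum_iw_{ki}\zeta_i,\qquad\|\zeta\|_n^2=\frac1n\sum_i\|\zeta_i\|^2,\qquad\bar w=\frac1n\sum_k\max_iw_{ki}.$$
Let $E_Z$ denote expectation given $Z_1,\dots,Z_n$. Constants $C$ may change from line to line.

We use two elementary facts. First, for square-integrable random elements $U$ and $V$,
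$$\|\mathrm{Cov}(U,V)\|^2\le\|\mathrm{Cov}(U,U)\|\,E\|V\|^2,\qquad\|\mathrm{Cov}(U,U)\|\le E\|U\|^2.\tag{A.1}$$
The first inequality follows by applying Cauchy–Schwarz to each coordinate of $V$. The second bounds the norm by the trace.

Second, if $\Sigma$ is a sum of independent variables in $[0,M]$, Markov's inequality for $e^{\pm\Sigma/M}$ gives
$$\mathrm{pr}\big(\tfrac12E\Sigma-Mx\le\Sigma\le2E\Sigma+Mx\big)\ge1-2e^{-x}.\tag{A.2}$$

### A.1 Preliminary Lemmas

**Lemma 1.** *Assume (A1). Partition $\mathbb R^q$ into a grid of cubes of diameter $h/B_0$, and let $N$ be the number of occupied cubes. For every configuration of the $Z_i$ and $0<s\le2$,*
$$\sum_kw_{ki}\le C,\qquad\sum_kw_{ki}|Z_i-Z_k|^s\le Ch^s,\qquad\bar w\le CN/n,$$
*where $C$ depends only on $B_0$ and $q$. In particular, $\|W\zeta\|_n^2\le C\|\zeta\|_n^2$.*

*Proof.* If $Z_k$ lies in a cube $Q$ holding $N_Q$ points, the denominator of $w_{ki}$ is at least $N_Q/B_0$. So, for $0\le s\le2$,
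$$\sum_{k:Z_k\in Q}w_{ki}|Z_i-Z_k|^s\le B_0^2\sup_{z\in Q}|Z_i-z|^se^{-|Z_i-z|/(B_0h)}.$$
The right side sums over all cubes to at most $Ch^s$. Likewise, $\sum_{k:Z_k\in Q}\max_iw_{ki}\le B_0^2$. The last claim follows from Jensen's inequality. ∎

**Lemma 2.** *Let $\zeta_1,\dots,\zeta_n$ be independent with $\|\zeta_i\|^2\le M$. Let $A$ be a fixed linear map with $\|A\zeta'\|_n^2\le L\|\zeta'\|_n^2$ for all $\zeta'$. With probability at least $1-2e^{-x}$,*
$$\|A(\zeta-E\zeta)\|_n^2\le4E\|A(\zeta-E\zeta)\|_n^2+32LMx/n.$$

*Proof.* Work on the product of balls of radius $M^{1/2}$. Talagrand (1995, Theorem 4.1.1) shows that any product measure satisfies $\mathrm{pr}(F)\,\mathrm{pr}\{d(\zeta,F)\ge t\}\le e^{-t^2/4}$, where
$$d(\zeta,F)=\sup_{\alpha\ge0,\ |\alpha|=1}\ \inf_{\zeta'\in F}\sum_i\alpha_i1(\zeta_i\ne\zeta_i').$$
Let $f(\zeta)=\|A(\zeta-E\zeta)\|_n$, let $m$ be a median of $f$, and put $F=\{f\le m\}$. The function $f$ is convex and has a subgradient $g$ at $\zeta$ with $\sum_i\|g_i\|^2\le L/n$. Taking $\alpha_i$ proportional to $\|g_i\|$ gives $f(\zeta)\le m+2(LM/n)^{1/2}d(\zeta,F)$. Now set $t=2x^{1/2}$ and use $m^2\le2Ef^2$. ∎

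Apply Lemma 2 with $A=W$, conditionally on the $Z_i$. If $\zeta_i$ is a function of the $i$th observation and $\|\zeta_i\|^2\le M$, then with probability at least $1-2e^{-x}$,
$$\|W(\zeta-E_Z\zeta)\|_n^2\le C\big(\bar w\max_iE_Z\|\zeta_i\|^2+Mx/n\big).\tag{A.3}$$

**Lemma 3.** *Let $V\in\mathbb R^D$ have a finite first moment, and put $s=\|\mathrm{Cov}\{\varphi(V),\varphi(V)\}\|$.*

*(i) There is a point $x_0$ with $\mathrm{pr}(|V-x_0|>t)\le C_Ds/t$ for all $t>0$.*

*(ii) If $E\exp(-|V-V'|^2)\le1-\epsilon$ for an independent copy $V'$ and some $\epsilon>0$, then $s\ge c(\epsilon,D)>0$.*

*(iii) Suppose that $V$ has law $\sum_{i=1}^nw_i\delta_{x_i}$, and let $w^*=\max_iw_i$. Then*
$$\sum_iw_i^2\|\varphi(x_i)-E\varphi(V)\|^2\le s\min\{(w^*)^{1/2},\ C_Dw^*\log(en)\}.$$

*Proof.* If $s=0$, then $V$ is constant and there is nothing to prove. Assume $s>0$.

(i) Fix a point $y$, a unit vector $e$ and $t>0$. Define
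$$g(x)=\tfrac12(|x-y-te|+|x-y+te|)-|x-y|.$$
Up to an additive constant, $g(x)=2\langle\varphi(x),f\rangle$, where $f=\varphi(y)-\{\varphi(y+te)+\varphi(y-te)\}/2$. Since $\|f\|^2\le t$, we have $\mathrm{var}\,g(V)\le4ts$.

The triangle inequality and the concavity of the square root give
$$t-|x-y|\le g(x)\le\frac{t^2}{2|x-y|}.$$
Thus $g\ge t/2$ within distance $t/2$ of $y$, and $g\le t/4$ beyond distance $2t$. Using $\mathrm{var}\,g(V)=E\{g(V)-g(V')\}^2/2$ and writing $R=t/2$, we obtain
$$\mathrm{pr}(|V-y|\le R)\ \mathrm{pr}(|V-y|>4R)\le32s/R.\tag{A.4}$$

Put $R_0=1024\cdot17^Ds$, and suppose that a ball of radius $R\ge R_0$ has mass at least $1/2$. Cover it by $17^D$ balls of radius $R/8$. One of these, with center $y$, has mass at least $17^{-D}/2$. By (A.4), the ball of radius $R/2$ about $y$ has mass at least $1/2$. Repeated halving gives a point $x_0$ with $\mathrm{pr}(|V-x_0|\le R_0)\ge1/2$. For $t\ge4R_0$, (A.4) now yields $\mathrm{pr}(|V-x_0|>t)\le256s/t$. For smaller $t$ the claim is trivial with $C_D=4R_0/s$.

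(ii) Taking $t=s^{1/2}$ in (i) gives $\epsilon\le4s+2C_Ds^{1/2}$.

(iii) Put $f_i=\varphi(x_i)-E\varphi(V)$. Then
$$s^2=\sum_{i,j}w_iw_j\langle f_i,f_j\rangle^2\ge\sum_iw_i^2\|f_i\|^4.$$
The first bound follows by Cauchy–Schwarz. The display also gives $w_i\|f_i\|^2\le s$.

For the second bound, let $\Lambda=C_Ds$ be as in (i), and put $m=E\varphi(V)-\varphi(x_0)$. With probability at least $1/2$, $\|\varphi(V)-\varphi(x_0)\|^2\le2\Lambda$. The variance of $\varphi(V)$ in the direction of $m$ is at most $s$, so $\|m\|\le(2\Lambda)^{1/2}+(2s)^{1/2}$.

The points with $|x_i-x_0|>n\Lambda$ have total weight at most $1/n\le w^*$, and so contribute at most $sw^*$. The other points contribute at most
$$2w^*\{E\min(|V-x_0|,n\Lambda)+\|m\|^2\}\le2w^*\{\Lambda\log(en)+\|m\|^2\}.$$
Enlarging $C_D$ completes the proof. ∎

**Lemma 4.** *Assume (A1). Let $Y$ be integrable and nondegenerate, with $q_y\le B$. There is $v=v(B)\in(0,1]$ such that $\|T(Z)\|\ge v$ almost surely and, with probability at least $1-2e^{-x}$,*
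$$n^{-1}\#\{k:\|\hat T_k\|<v\}\le C(\bar w+x/n).$$
*The same holds for $S$ and $\hat S_k$ when $X_r$ is regular and $p_r\le B$.*

*Proof.* Let $\psi$ be a feature map with $\langle\psi(y),\psi(y')\rangle=e^{-|y-y'|^2}$, and put $\zeta_i=\psi(Y_i)$. Nondegeneracy gives $\|E_Z\zeta_i\|\le1-2c$ for some $c=c(B)>0$. By (A.3) and Markov's inequality, $\|(W\zeta)_k\|\le1-c$ for all but a fraction $C(\bar w+x/n)$ of the windows. Apply Lemma 3(ii) to these windows and to the conditional laws of $Y$. ∎

### A.2 A Bound for Arbitrary Inactive Predictors

For $M\ge1$ and $v>0$, put $b_i'=b_i1(|Y_i|\le M)$ and $t_i=|Y_i|1(|Y_i|>M)$. Define
$$\Delta=\frac1n\sum_i(t_i+E_Zt_i),\qquad\Omega=\frac1n\sum_{k,i}w_{ki}\|\nu(Z_i)-\nu(Z_k)\|^2,$$
$$\Pi=\frac1n\#\{k:\|\hat T_k\|<v\},\qquad\sigma=\max_iE_Z\|b_i'\|^2.$$
None of these quantities involves a predictor.

**Proposition 1.** *Assume (A1) and $E|Y|<\infty$. For each $r\in\mathcal I$, with probability at least $1-2e^{-x}$,*
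$$\hat\rho_r^*\le\Pi+\frac Cv\Big(\Omega+\Delta+\sigma\lambda+\frac{Mx}n\Big),\qquad\lambda=\min\{\bar w^{1/2},\ C_{p_r}\bar w\log(en)\},$$
*where $C$ depends only on $B_0$ and $q$.*

*Proof.* Condition on all $X_{ir}$ and $Z_i$. Since $r$ is inactive, the $Y_i$ remain independent, with their laws given $Z_i$. Define
$$(A\zeta)_k=\|\hat S_k\|^{-1/2}\sum_iw_{ki}\{a_i-(Wa)_k\}\otimes\zeta_i,$$
with value zero if $\hat S_k=0$. By (A.1) and Lemma 1, $\|A\zeta\|_n^2\le C\|\zeta\|_n^2$, whatever the values of the predictor.

Independence and Lemma 3(iii) show that the conditional mean of $\|A(b'-E_Zb')\|_n^2$ is at most
$$\frac\sigma n\sum_{k:\hat S_k\ne0}\|\hat S_k\|^{-1}\sum_iw_{ki}^2\|a_i-(Wa)_k\|^2\le\sigma\lambda.$$
By Lemma 2, $\|A(b'-E_Zb')\|_n^2\le C(\sigma\lambda+Mx/n)$ with the stated probability.

Subtracting $\nu(Z_k)$ from every $b_i$ does not change $\hat H_k$. With $e_i=b_i-b_i'$,
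$$b_i-\nu(Z_k)=(b_i'-E_Zb_i')+(e_i-E_Ze_i)+\{\nu(Z_i)-\nu(Z_k)\}.$$
Apply (A.1) to the last two terms, average over $k$, and use Lemma 1. This gives
$$\frac1n\sum_k\frac{\|\hat H_k\|^2}{\|\hat S_k\|}\le3\|A(b'-E_Zb')\|_n^2+C\Delta+3\Omega.$$
The windows with $\|\hat T_k\|<v$ contribute at most $\Pi$ to $\hat\rho_r^*$. The others contribute at most $1/v$ times this bound. ∎

### A.3 Proof of Theorem 1

*Step 1: An event shared by all predictors.* Choose $\eta>0$ so that (3.2) holds with $\kappa'=\kappa+3\eta$ in place of $\kappa$. Set
$$x=n^\xi,\qquad M=n^{\kappa'/(\tau-1)},\qquad\ell=4B\log n,\qquad\epsilon_n=n^{-\kappa-2\eta},$$
and take $v$ from Lemma 4. We have $E\Delta\le2BM^{1-\tau}=2Bn^{-\kappa'}$. By (A2) and Markov's inequality, the event
$$\mathcal G=\Big\{\max_i|Z_i|\le\ell,\ \ \max_iE_Z|Y_i|\le\ell,\ \ \Delta\le\epsilon_n\Big\}$$
has probability at least $1-Cn^{-\eta}$. On $\mathcal G$, Lemma 1 gives $\bar w\le C\ell^q/(nh^q)$. Hence, for large $n$, each of $h^\beta$, $\bar w$, $\Delta$ and $Mx/n$ is at most $\epsilon_n$.

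Fix $r$. Each bound below holds on $\mathcal G$, outside a bounded number of events of probability at most $2e^{-x}$.

If $r$ is inactive and (A3b) holds, then $\Omega\le Ch^\beta$ by Lemma 1, $\Pi\le C\epsilon_n$ by Lemma 4, and $\sigma\le\ell$. Proposition 1 gives $\hat\rho_r^*\le C\ell^2\epsilon_n$, which implies (3.3). In every other case $X_r$ is regular, as we now assume.

*Step 2: The numerator.* Put $a_i'=a_i1(|X_{ir}|\le\ell)$ and $u_i=|X_{ir}|1(|X_{ir}|>\ell)$. Then $Ee^{u_i/(2B)}\le1+Bn^{-2}$. By Jensen's inequality the same holds for $E_Zu_i$. Exponential Markov inequalities give
$$\frac1n\sum_i(u_i+E_Zu_i)\le4Bx/n\le C\epsilon_n.\tag{A.5}$$

Let $\hat H_k'$ be the cross-covariance of $(a',b')$ in window $k$. Let $\bar H_k$ and $\bar H_k'$ be the cross-covariances of $(a,b)$ and $(a',b')$ under the mixture $\sum_iw_{ki}\mathrm{pr}(\cdot\mid Z=Z_i)$. Coordinatewise,
$$\hat H'-\bar H'=W\{a'\otimes b'-E_Z(a'\otimes b')\}-Wa'\otimes W(b'-E_Zb')-W(a'-E_Za')\otimes WE_Zb'.$$
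Both $\|(Wa')_k\|^2$ and $\|(WE_Zb')_k\|^2$ are at most $\ell$. Three applications of (A.3) give
$$\|\hat H'-\bar H'\|_n^2\le C\ell^2(\bar w+Mx/n).$$

Next use the identity $\mathrm{Cov}(a,b)-\mathrm{Cov}(a',b')=\mathrm{Cov}(a-a',b)+\mathrm{Cov}(a',b-b')$. With (A.1), it gives
$$\|\bar H_k-\bar H_k'\|^2\le2\ell(WE_Zu)_k+2\ell(WE_Zt)_k$$
and
$$\|\hat H_k-\hat H_k'\|^2\le2\|\hat T_k\|(Wu)_k+2\ell(Wt)_k.\tag{A.6}$$

Finally, $\bar H_k=\sum_{i,j}w_{ki}w_{kj}G(Z_i,Z_j)$. By (3.1), (4.1) and Jensen's inequality,
$$\|\bar H_k-H(Z_k)\|^2\le C\sum_iw_{ki}|Z_i-Z_k|^\beta.$$
Combining these bounds with Lemma 1 and (A.5),
$$\frac1n\sum_k\big\{\|\hat H_k'-H(Z_k)\|^2+\ell(Wu)_k+\ell(Wt)_k\big\}\le C\ell^2\epsilon_n.\tag{A.7}$$

*Step 3: The upper bound.* Put $g_k=\rho_r(Z_k)\in[0,1]$ and $\bar g=n^{-1}\sum_kg_k$. By (A.2),
$$\rho_r^*/2-\epsilon_n\le\bar g\le2\rho_r^*+\epsilon_n.$$
By Lemma 4 and (A.5), all but a fraction $C\epsilon_n$ of the indices $k$ satisfy $\|\hat S_k\|\ge v$, $\|\hat T_k\|\ge v$ and $E_Zu_k\le1$. For these indices $\|S(Z_k)\|\le2\ell$ and $\|T(Z_k)\|\le\ell$, so $\|H(Z_k)\|^2\le2\ell^2g_k$. By (A.6),
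$$\hat\rho_r(Z_k)\le C\big\{\ell^2g_k+\|\hat H_k'-H(Z_k)\|^2+(Wu)_k+\ell(Wt)_k\big\}.$$
The remaining ratios are at most one. Averaging and using (A.7) gives $\hat\rho_r^*\le C\ell^2(\rho_r^*+\epsilon_n)$, which implies the upper bound in (3.3).

*Step 4: The lower bound.* The claim is trivial unless $\rho_r^*>n^{-\kappa-\eta}$. In that case $\bar g\ge\rho_r^*/4$ and $\ell^2\epsilon_n=o(\bar g)$, uniformly in $r$. We show that large responses cannot inflate the denominators in most of the windows that carry the signal.

Put $\gamma_i=\sum_kg_kw_{ki}$. These numbers depend only on the $Z_i$, lie in $[0,C]$, and have average $\bar g$. Apply (A.2) conditionally to the variables $\gamma_i|Y_i|1(|Y_i|\le M)$. This gives
$$\frac1n\sum_kg_k(W|Y|)_k=\frac1n\sum_i\gamma_i|Y_i|\le2\ell\bar g+CMx/n+C\Delta\le3\ell\bar g.$$

Let $\mathcal K$ be the set of $k$ with $(W|Y|)_k\le6\ell$ and $(Wu)_k\le1$. The last display, (A.5) and Lemma 1 imply
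$$\frac1n\sum_{k\in\mathcal K}g_k\ge\bar g/2-C\epsilon_n\ge\bar g/4.$$
For $k\in\mathcal K$, (A.1) gives $\|\hat S_k\|\le2\ell$ and $\|\hat T_k\|\le6\ell$. Lemma 4 gives $\|H(Z_k)\|^2\ge v^2g_k$. Therefore, by (A.6) and (A.7),
$$12\ell^2\hat\rho_r^*\ge\frac1n\sum_{k\in\mathcal K}\Big\{\tfrac12\|H(Z_k)\|^2-\|\hat H_k-H(Z_k)\|^2\Big\}\ge\frac{v^2\bar g}8-C\ell^2\epsilon_n\ge\frac{v^2\rho_r^*}{64}.$$

A union bound over $r$ proves (3.3). Under (A4), for large $n$, its lower bound exceeds $n^{-\kappa-\eta}$ on $\mathcal A$, while its upper bound equals $n^{-\kappa-\eta}$ on $\mathcal I$. ∎

### A.4 Proof of Theorem 3

For each $R\ge1$ and small $h$, Lemma 1 gives
$$E\bar w\le C\{\mathrm{pr}(|Z|>R)+R^q/(nh^q)\}.$$
Hence $E\bar w\to0$.

Let $s\in\{1,2\}$, and let $g$ be Hilbert-valued with $E\|g(Z)\|^s<\infty$. Then
$$E\,\frac1n\sum_{k,i}w_{ki}\|g(Z_i)-g(Z_k)\|^s\to0.\tag{A.8}$$
For Lipschitz $g$ this follows from Lemma 1. The general case follows because bounded Lipschitz functions are dense in $L^s$, and the left side is always at most $CE\|g(Z)\|^s$.

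Now let $\zeta_i$ be a fixed integrable function of the $i$th observation of the response and the active predictors. If it is bounded, then $E\|W(\zeta-E_Z\zeta)\|_n^2\le CE\bar w\to0$. Truncation, Lemma 1, (A.8) and exchangeability then give, in general,
$$E\|(W\zeta)_1-E_Z\zeta_1\|\to0.$$
Apply this to $a$, $b$, $a\otimes a$, $a\otimes b$ and $b\otimes b$. It follows that $\hat T_1\to T(Z_1)$ in probability. For active $r$, also $\hat S_1\to S(Z_1)$ and $\hat H_1\to H(Z_1)$.

By assumption, $T(Z_1)\ne0$ almost surely. So $\hat\rho_r(Z_1)\to\rho_r(Z_1)$ in probability where $S(Z_1)\ne0$, and $\rho_r(Z_1)=0$ elsewhere. Both ratios are bounded, so $E\{\rho_r(Z_1)-\hat\rho_r(Z_1)\}_+\to0$. Exchangeability and the law of large numbers give $(\rho_r^*-\hat\rho_r^*)_+\to0$ in probability.

For the inactive predictors, apply Proposition 1 with fixed $v$ and $M$ and with $x=\log p+n^{1/2}$. With probability tending to one,
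$$\max_{r\in\mathcal I}\hat\rho_r^*\le\Pi+Cv^{-1}(\Omega+\Delta+M\bar w^{1/2}+Mx/n).$$
By (A.8) with $g=\nu$, we have $E\Omega\to0$. The limit superior of the expectation of the right side is therefore at most
$$\mathrm{pr}(\|T(Z)\|\le v)+2Cv^{-1}E\{|Y|1(|Y|>M)\}.$$
Let $M\to\infty$ and then $v\to0$. This shows that $\max_{r\in\mathcal I}\hat\rho_r^*\to0$ in probability.

Each of the finitely many active predictors has $\rho_r^*>0$, so the screening property follows. The final assertion was proved in Example 4. ∎

## References

Azadkia, M. and Chatterjee, S. (2021). A simple measure of conditional dependence. *Annals of Statistics*, 49:3070–3102.

Candès, E., Fan, Y., Janson, L., and Lv, J. (2018). Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *Journal of the Royal Statistical Society, Series B*, 80:551–577.

Devroye, L. and Wagner, T. J. (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Annals of Statistics*, 8:231–239.

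Edelmann, D., Richards, D., and Vogel, D. (2020). The distance standard deviation. *Annals of Statistics*, 48:3395–3416.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society, Series B*, 70:849–911.

Li, R., Zhong, W., and Zhu, L. (2012). Feature screening via distance correlation learning. *Journal of the American Statistical Association*, 107:1129–1139.

Liu, J., Li, R., and Wu, R. (2014). Feature selection for varying coefficient models with ultrahigh-dimensional covariates. *Journal of the American Statistical Association*, 109:266–274.

Liu, W., Ke, Y., Liu, J., and Li, R. (2022). Model-free feature screening and FDR control with knockoff features. *Journal of the American Statistical Association*, 117:428–443.

Lu, J. and Lin, L. (2020). Model-free conditional screening via conditional distance correlation. *Statistical Papers*, 61:225–244.

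Lyons, R. (2013). Distance covariance in metric spaces. *Annals of Probability*, 41:3284–3305.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics*, 48:1514–1538.

Stone, C. J. (1977). Consistent nonparametric regression. *Annals of Statistics*, 5:595–620.

Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81:73–205.

Tong, Z., Cai, Z., Yang, S., and Li, R. (2023). Model-free conditional feature screening with FDR control. *Journal of the American Statistical Association*, 118:2575–2587.

Wang, X., Pan, W., Hu, W., Tian, Y., and Zhang, H. (2015). Conditional distance correlation. *Journal of the American Statistical Association*, 110:1726–1734.

Wen, C., Pan, W., Huang, M., and Wang, X. (2018). Sure independence screening adjusted for confounding covariates with ultrahigh dimensional data. *Statistica Sinica*, 28:293–317.

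Zhou, Y., Liu, J., Hao, Z., and Zhu, L. (2018). Model-free conditional feature screening with exposure variables. arXiv:1804.03637.
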